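# Policy Iteration below the Fourth-Root Rate: Sharp First-Stage Thresholds for Logit Dynamic Discrete Choice Models with Known Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient pseudo-likelihood estimation of dynamic discrete choice models is usually justified by first-stage choice probabilities with $L_2$ error $o(n^{-1/4})$. Nguyen [2026] asks whether further policy iterations relax this requirement. We answer the question for logit models on arbitrary state spaces. We assume bounded smooth utility, identification, known transitions, stationary sampling, exact policy evaluation, and a consistent interior first stage fitted on separate data.

We prove that (i) the $k$-step estimator has the maximum likelihood expansion plus a bias, uniformly in $k$. Up to a factor depending on $k$, the bias is at most the expected product of squared first-stage errors over the $2^{k-1}$ leaves of a branching copy of the state process. An entry model attains this order. (ii) When the continuous states are any number of independent exogenous Gaussian autoregressions with coefficient $\rho$, the worst-case threshold is $n^{-\alpha_k}$, where
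$$\alpha_k=2^{-k-1}\Big(1+\sum_{j=1}^{k-1}2^{j-1}\rho^{2j}\Big).$$
The halving of the exponent suggested by Newton's method is therefore lost beyond the Kesten–Stigum point $2\rho^2=1$. (iii) For any fixed exogenous process, the threshold exponent either decays geometrically or equals $1/4$ for every $k$. (iv) For every transition law, $\log_2\log n+O(1)$ iterations suffice and a data-driven stopping rule is efficient. This count is optimal in the worst case.

## 1 Introduction

Dynamic discrete choice (DDC) models can be estimated by solving the dynamic program at every trial parameter [Rust, 1987], or by starting from estimated conditional choice probabilities (CCPs) [Hotz and Miller, 1993]. Aguirregabiria and Mira [2002] connect the two approaches through $k$-step estimators, which alternate a pseudo-likelihood step with a policy iteration. The policy-iteration map has a zero Jacobian at its fixed point. With finitely many states, every estimator in the sequence is therefore efficient.

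Nguyen [2026] carries this construction to high-dimensional states with the Neural-Network Efficient Estimator (NNES). His efficiency theorem requires an initial CCP estimate with $L_2$ error $o(n^{-1/4})$, whatever the number of iterations. That rate is hardest to reach when there are many state variables. His concluding section asks for an expansion that tracks the bias under slower rates, and asks whether additional outer iterations can remove it.

A natural guess comes from the equivalence of policy iteration and Newton's method. Each iteration squares the error, so $k$ iterations should tolerate a first-stage rate of $n^{-1/2^{k+1}}$. This reasoning is valid in the supremum norm, but machine-learning guarantees are usually in $L_2$. A first stage with small $L_2$ error can be badly wrong on a rare set of states, and squaring an error of order one does not make it small.

We show that the gain from iterating depends on how fast the state process disperses rare sets. One iteration squares the error and then averages it over next period's state. The square of that average is an expected product over two independent successors of the same state. Repeating the argument produces a binary tree of states, and an error survives to the extent that it is present at all the leaves. When states are persistent, one unusual ancestor can place all its descendants in the same rare set.

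### 1.1 Contributions

All results on estimators are under Assumptions 1–4, with known transitions and exact policy evaluation.

1. **An expansion with no first-stage rate.** Theorem 1 gives a Bahadur expansion, uniform in $k$, and bounds its bias by a branching functional of the first-stage error. The constants do not depend on the dimension or on the transition law. No smoothness in the state is used. Theorem 2 gives a matching lower bound in an entry model, for every stationary exogenous process.

2. **Exact thresholds.** Theorem 3 gives the worst-case first-stage threshold at every $k$ when the state consists of an exogenous stationary Gaussian vector autoregression and a finite component with conditional probabilities bounded below. Theorem 4 obtains the same exponents for many independent symmetric binary states. The effect is thus not confined to unbounded states.

3. **When iteration relaxes the fourth-root rule.** For a fixed exogenous process, finitely many iterations lower the worst-case exponent if and only if some power of the transition operator maps $L_q$ boundedly into $L_2$ for some $q<2$ (Theorem 5).

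4. **How long to iterate.** From any consistent first stage, $\log_2\log n+O(1)$ iterations give efficiency, and some models need that many. A stopping rule based on successive CCPs is efficient without knowledge of the first-stage rate (Corollary 1).

### 1.2 Outline

Section 2 sets up the model and discusses earlier work. Section 3 defines the estimator and the branching functional. Section 4 gives the expansion and the lower bound, Section 5 computes the thresholds, and Section 6 concludes. Proofs are in the Appendix.

## 2 Model and Notation

**Environment.** The state $x$ lies in a measurable space $\mathcal X$. There are $J\ge2$ actions and the discount factor is $\beta\in(0,1)$. Action $a$ yields $u_a(x;\theta_0)$ plus an i.i.d. centered type-I extreme-value shock.

**State dynamics.** Transitions are known and are described by the Markov operators $F_ag(x)=\mathbb E[g(X')\mid x,a]$. They need not have densities.

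**Policy-iteration operator.** For a CCP function $P$, define
$$T_Pg=\sum_aP(a|\cdot)F_ag,\qquad c_{\theta,P}=\sum_aP(a|\cdot)\{u_a(\cdot;\theta)-\log P(a|\cdot)\},\qquad V_{\theta,P}=(I-\beta T_P)^{-1}c_{\theta,P}.$$
The Bellman, improvement and policy-iteration operators are
$$\mathcal B_\theta V=\log\sum_ae^{u_a(\cdot;\theta)+\beta F_aV},\qquad \Lambda_\theta[V](a|\cdot)=e^{u_a(\cdot;\theta)+\beta F_aV-\mathcal B_\theta V},\qquad \Psi_\theta(P)=\Lambda_\theta[V_{\theta,P}].$$
Let $V^*$ be the fixed point of $\mathcal B_{\theta_0}$ and let $P^*=\Lambda_{\theta_0}[V^*]$. The operator
$$K=T_{P^*}$$
is the transition operator of the state under optimal behavior.

**Pseudo-likelihood.** Write $\ell_{\theta,P}(x,a)=\log\Psi_\theta(P)(a|x)$ and $\mathcal L(\theta,P)=\mathbb E\,\ell_{\theta,P}(X,A)$. Put $\psi=\partial_\theta\ell_{\theta_0,P^*}$ and $\mathcal I=\mathbb E\,\psi\psi^\top$. By the zero-Jacobian property, these are the score and the Fisher information of the fully solved model [Aguirregabiria and Mira, 2002; Nguyen, 2026, eq. (29)].

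With $\mathbb P_n$ denoting the sample average, we call an estimator *efficient* if
$$\hat\theta-\theta_0=\mathcal I^{-1}\mathbb P_n\psi+o_p(n^{-1/2}).$$

**Distances.** Let $|P-P'|(x)=\frac12\sum_a|P(a|x)-P'(a|x)|$ and $e_P=|P-P^*|\in[0,1]$. We write $\pi g=\int g\,d\pi$ and use $\|\cdot\|_q$ for the $L_q(\pi)$ norm, with $\pi$ as in Assumption 2. The norm $\|\cdot\|_\infty$ is the supremum over all states.

### 2.1 Primitive Assumptions

**Assumption 1** (Utility). *The set $\Theta\subset\mathbb R^{d_\theta}$ is compact and convex, and $\theta_0$ is interior. Utility is measurable in $x$ and three times continuously differentiable in $\theta$. Utility and these derivatives are bounded by $\bar u$.*

**Assumption 2** (Sampling). *The pairs $(X_i,A_i)$, $i\le n$, are i.i.d. with $X_i\sim\pi$ and $A_i\sim P^*(\cdot|X_i)$, where $\pi$ is invariant for $K$.*

**Assumption 3** (Identification). *For some $\lambda>0$ and all $\theta\in\Theta$, $\mathcal L(\theta_0,P^*)-\mathcal L(\theta,P^*)\ge\lambda|\theta-\theta_0|^2$.*

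Assumption 3 implies $\mathcal I\succeq2\lambda I$. When utility is linear in $\theta$, it is equivalent to nonsingularity of $\mathcal I$.

All value functions above are bounded by $B=(\bar u+\log J)/(1-\beta)$. Fix $0<p_{\min}\le J^{-1}e^{-2(\bar u+B)}$, and let $\mathcal P$ be the set of measurable CCP functions bounded below by $p_{\min}$. It contains $\Lambda_\theta[V]$ whenever $\|V\|_\infty\le B$.

**Assumption 4** (First stage). *The initial estimate $\hat P^0\in\mathcal P$ is independent of the sample, and $\varepsilon_n=\|e_{\hat P^0}\|_2\to0$ in probability.*

Independence can be arranged by fitting $\hat P^0$ on $n/\log n$ held-out observations. This costs no first-order efficiency and changes a polynomial rate only by a logarithmic factor.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(\beta,J,\bar u,\Theta,\theta_0,\lambda,p_{\min})$. Everything else, including the state space, may change with $n$.

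### 2.2 Comparison with Earlier Convergence Results

Puterman and Brumelle [1979] and Santos and Rust [2004] analyze policy iteration as Newton's method. Kasahara and Shimotsu [2008] show that pseudo-likelihood iterates approach the maximum likelihood estimator superlinearly. Dearing and Blevins [2024] obtain related results for games, and Chen, Kasahara and Shimotsu [2026] study sequential estimation with unobserved heterogeneity. Rawat and Rust [2026] survey the area. These convergence analyses use uniform or finite-dimensional norms. On a finite state space, passing from $L_2$ to the uniform norm costs a factor that grows with the number of states. Munos [2003] works in weighted $L_2$ norms, with bounds that are linear in the errors.

The idea that finitely many Newton steps can repair a slow preliminary estimate of a finite-dimensional parameter appears in Robinson [1988] and Cheng [2013]. Here the slow preliminary estimate is a function, and the answer depends on the state process.

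Debiased estimators [Chernozhukov et al., 2022; Adusumilli and Eckardt, 2019; van der Laan et al., 2026] allow unknown transitions, which we do not. They rely on second-order remainder conditions. Higher-order corrections [Robins et al., 2008] weaken such conditions by changing the moment function, and arXiv:2612.28523 applies corrections of this kind to a DDC moment. We keep the standard estimator unchanged.

The probabilistic tools are not ours. The point $2\rho^2=1$ is the threshold of Kesten and Stigum [1966], familiar from broadcasting on trees [Evans et al., 2000]. Mossel et al. [2006] study expected products over tree-indexed chains. We use inequalities of Bonami [1970] and of Chen, Dafnis and Paouris [2015], the latter extending Nelson [1973]. Our contribution is to show that these objects govern the bias of policy iteration.

## 3 The $k$-Step Estimator

**Algorithm 1.** Start from $\hat P^0$. For $k=1,2,\dots$:

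- **Inner step.** Choose $\hat\theta^k\in\arg\max_{\theta\in\Theta}\mathbb P_n\ell_{\theta,\hat P^{k-1}}$.
- **Outer step.** Set $\hat P^k=\Psi_{\hat\theta^k}(\hat P^{k-1})$.

**Stopping rule.** Either fix $k$ in advance or stop at
$$\hat k=\min\big\{k:\ \mathbb P_n|\hat P^k-\hat P^{k-1}|^2\le n^{-1/2}/\log n\big\}.$$

This is the estimator of Aguirregabiria and Mira [2002] on a general state space. It is also the NNES loop with the penalized network fit replaced by the exact solution of the evaluation equation. With known transitions, evaluation accuracy is limited by computation, while first-stage accuracy is limited by data. Proposition 1 quantifies inexact evaluation before the last step.

**Population sequence.** Set $P^0=\hat P^0$ and run the same recursion with $\mathbb E$ in place of $\mathbb P_n$:
$$\theta^k=\arg\max_\theta\mathcal L(\theta,P^{k-1}),\qquad P^k=\Psi_{\theta^k}(P^{k-1}),\qquad b_k=\theta^k-\theta_0 .$$
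The maximizers are unique once $\varepsilon_n$ is small (Lemma A.4). We call $b_k$ the *bias* and write $e_k=e_{P^k}$.

### 3.1 The Branching Functional

For bounded $h\ge0$, define
$$\mathcal Hh=(Kh)^2,\qquad \mathcal T_m(h)=\pi(\mathcal H^mh).$$
To interpret it, draw a root state from $\pi$. Give each node two children, drawn independently from $K$ given the node, and continue for $m$ generations. Conditioning on one generation at a time gives
$$\mathcal T_m(h)=\mathbb E\prod_{i=1}^{2^m}h(X_{(i)}),\tag{1}$$
where the $X_{(i)}$ are the leaves. For $0\le h\le1$ we have $(\pi h)^{2^m}\le\mathcal T_m(h)\le\pi h$. The lower value is attained when states are independent over time, and the upper value when the state never moves and $h$ is an indicator.

## 4 Asymptotic Theory

### 4.1 Propagation of Errors

The first result is deterministic. It allows inexact evaluation, arbitrary parameter values, and $L-1$ Bellman steps before each improvement. For $L\ge1$, let
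$$\Psi^L_\theta(P)=\Lambda_\theta[\mathcal B_\theta^{L-1}V_{\theta,P}],$$
and let $\mathcal T^L_m$ be $\mathcal T_m$ with $K^L$ in place of $K$.

**Proposition 1.** *Let Assumption 1 hold and let $\pi$ be invariant for $K$. Take any $\tilde P^0,\dots,\tilde P^m\in\mathcal P$ and $\vartheta_1,\dots,\vartheta_m\in\Theta$. Put $\zeta_0=|\tilde P^0-P^*|$ and $\zeta_j=|\tilde P^j-\Psi^L_{\vartheta_j}(\tilde P^{j-1})|$. Then*
$$\|e_{\tilde P^m}\|_2^2\le C^{2^m}\Big\{\sum_{j=0}^m\mathcal T^L_{m-j}(\zeta_j^2)+\sum_{j=1}^m|\vartheta_j-\theta_0|^{2^{m-j+1}}\Big\}.\tag{2}$$

*Proof.* See Appendix A.2. □

A mistaken policy can steer the state toward the region where it is mistaken. Even so, only the optimal transition operator $K$ appears in (2).

### 4.2 Bahadur Expansion and Efficiency

**Theorem 1** (Uniform expansion). *Under Assumptions 1–4,*
$$\sup_{k\ge1}\big|\hat\theta^k-\theta_0-\mathcal I^{-1}\mathbb P_n\psi-b_k\big|=o_p(n^{-1/2}).\tag{3}$$
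*With probability tending to one, for all $k\ge1$,*
$$|b_k|\le\min\big\{C^{2^k}\,\mathcal T_{k-1}(e_0^2),\ \ C\exp(-c2^k)\big\}.\tag{4}$$

*Proof.* See Appendix B.1. □

For $k=1$, the bound is $C\varepsilon_n^2$, which is the fourth-root rule. If $e_0\le\varepsilon$ at every state, the bound is $(C\varepsilon)^{2^k}$, which is the Newton rate. Because (3) is uniform in $k$, it also applies when $k$ grows with $n$ or depends on the data.

**Corollary 1** (How long to iterate). *Under Assumptions 1–4, there is a constant $C$ such that:*

*(a) $\hat\theta^{k_n}$ is efficient whenever $k_n\ge\log_2\log n+C$.*

*(b) $\hat\theta^{\hat k}$ is efficient, and $\hat k\le\log_2\log n+C$ with probability tending to one.*

*(c) If $k$ is fixed and $\mathcal T_{k-1}(e_0^2)=o_p(n^{-1/2}/\log n)$, then $\hat k\le k$ with probability tending to one.*

*Proof.* See Appendix B.2. □

### 4.3 Sharpness

**The entry model.** Let $z$ be any exogenous Markov process with transition operator $K_Z$ and invariant law $\pi_Z$. A firm chooses whether to be active, $a\in\{0,1\}$. The state is $(z,w,s)$, where $w\in\{0,1\}$ is a fair coin drawn afresh each period and $s$ is last period's action. Utility is
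$$u_a(z,w,s;\theta)=a\{\mu(z)+s+\theta w\},\qquad\Theta=[-1,1],\quad\theta_0=0,$$
where $\mu$ is any known measurable function with values in $[-5,-3]$.

For a function $h(z)\in[0,1]$, let $P^h$ be the CCP whose log-odds of being active equal the true log-odds minus $\sqrt{h(z)}$.

**Theorem 2** (Matching lower bound). *The entry model has an invariant law under which Assumptions 1–3 hold, with constants depending only on $\beta$. There are $c,C,\delta_0>0$, also depending only on $\beta$, such that the following holds. If $\pi_Zh\le\delta_0$ and $\hat P^0=P^h$, then $\varepsilon_n^2\le\pi_Zh$ and*
$$c^{2^k}\,\mathcal T_{k-1}(h)\le b_k\le C^{2^k}\,\mathcal T_{k-1}(h)\qquad\text{for all }k\ge1 .$$

*Proof.* See Appendix C. □

## 5 Exact First-Stage Thresholds

We say that a model satisfying Assumptions 1–3 is *driven by $z$* if:

- its state consists of $z$ and a finite-valued component;
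- $z$ moves according to $K_Z$, whatever the action and the finite component;
- under $\pi$, $z$ has law $\pi_Z$, and each value of the finite component has conditional probability at least $\kappa_0$ given $z$, for a fixed $\kappa_0>0$.

The entry model is an example. Define
$$\tau_m(\delta)=\sup\{\mathcal T_m(h):\ h=h(z)\in[0,1],\ \pi_Zh\le\delta\}.$$
This depends only on the driving process.

**Corollary 2** (Exact criterion). *Fix $k$, let $\delta_n\to0$, and consider first stages satisfying Assumption 4.*

*(a) If $\sqrt n\,\tau_{k-1}(\delta_n)\to0$, then $\hat\theta^k$ is efficient in every model driven by $z$, for every first stage with $\varepsilon_n^2=O_p(\delta_n)$.*

*(b) Otherwise, $\hat\theta^k$ is not efficient in the entry model for some first stage with $\varepsilon_n^2\le\delta_n$. If $\sqrt n\,\tau_{k-1}(\delta_n)$ is unbounded, it is not $\sqrt n$-consistent.*

*Proof.* See Appendix D.1. □

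A rate $n^{-\alpha}$ is *sufficient at $k$* if the conclusion of (a) holds with $\delta_n=n^{-2\alpha}$. It *fails at $k$* if some first stage with $\varepsilon_n\le n^{-\alpha}$ destroys $\sqrt n$-consistency in the entry model. The *threshold* is $\alpha_k$ if every $\alpha>\alpha_k$ is sufficient and every $\alpha\in(0,\alpha_k)$ fails. This is a worst case over first stages with a given $L_2$ guarantee. A particular learner may do better.

### 5.1 Gaussian Vector Autoregressions

Standardize a stationary Gaussian vector autoregression so that
$$z'=\Phi z+\xi,\qquad z\sim\mathcal N(0,I_d),\qquad\xi\sim\mathcal N(0,I_d-\Phi\Phi^\top).$$
The innovation covariance may be singular, so lags are allowed. With $\|\cdot\|$ the spectral norm, put
$$R_m=2^{-m}\Big\|I_d+\sum_{j=1}^m2^{j-1}\Phi^j(\Phi^j)^\top\Big\|.$$
When $\Phi=\rho I_d$, this equals
$$R_m(\rho)=2^{-m}\Big(1+\sum_{j=1}^m2^{j-1}\rho^{2j}\Big).$$

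**Theorem 3** (Gaussian thresholds). *For this driving process, $\tau_m(\delta)\le\delta^{1/R_m}$ for all $m$ and $\delta$, and the threshold is*
$$\alpha_k=R_{k-1}/4 .$$
*The same holds if $d$ and $\Phi$ change with $n$ while $R_{k-1}$ stays fixed. For fixed $\Phi$ with spectral radius $\rho$,*
$$\lim_{k\to\infty}\alpha_k^{1/k}=\max\{1/2,\rho^2\}.$$

*Proof.* See Appendix D.2. □

**Table 1: Threshold exponents $\alpha_k$ for $\Phi=\rho I_d$, any $d$**

| $\rho$ | $k=1$ | $k=2$ | $k=3$ | $k=5$ | $k=10$ |
|---|---|---|---|---|---|
| 0 | 0.2500 | 0.1250 | 0.0625 | 0.0156 | 0.0005 |
| 0.5 | 0.2500 | 0.1563 | 0.0859 | 0.0229 | 0.0007 |
| 0.9 | 0.2500 | 0.2263 | 0.1951 | 0.1358 | 0.0489 |
| 0.95 | 0.2500 | 0.2378 | 0.2207 | 0.1841 | 0.1113 |

For a first-stage guarantee of $n^{-1/10}$, the smallest sufficient fixed $k$ is 3 when $\rho=0$ and 12 when $\rho=0.95$.

**Lags.** Suppose $z$ stacks the last $p$ values of an autoregression. The oldest value is known $p-1$ periods ahead, so $R_m=1$ for $m<p$. The threshold then stays at $1/4$ for all $k\le p$.

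**Inexact evaluation and Bellman steps.** For fixed $m$, Theorem 3 shows that an evaluation error $\zeta_j$ contributes $O(\|\zeta_j\|_2^{2/R_{m-j}})$ to (2), with $R_{m-j}$ computed from $\Phi^L$. Early value networks may therefore be coarse. Suppose the $\tilde P^j$ are built from separate data and the right side of (2) is $o_p(n^{-1/2})$. Then one exact inner step from $\tilde P^m$ is efficient, by Theorem 1 with $k=1$.

Choosing $L$ with $\rho^{2L}<1/2$ restores $R_m=O(2^{-m})$. This gives a further reason to combine Bellman steps with Newton steps, as in Rust [1987] and Efroni et al. [2018].

### 5.2 Many Independent Modules

If $K_Z$ has a bounded density with respect to $\pi_Z$, then $K_Zh\le C'\pi_Zh$ for $h\ge0$, and so $\alpha_k=2^{-k-1}$. For a state made of $d$ modules, however, $C'$ is typically exponential in $d$. The next result shows what happens when $d$ grows.

**Theorem 4** (High-dimensional modules). *Let $z$ consist of $d_n$ independent copies of a fixed stationary chain with transition operator $K_1$, where $d_n/\log n\to\infty$. Suppose $K_1\phi=\rho\phi$ for some $|\rho|<1$ and some bounded real $\phi$ with mean zero and variance one.*

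*(a) Every rate with $0<\alpha<R_{k-1}(\rho)/4$ fails at $k$.*

*(b) If the module is a symmetric two-state chain with autocorrelation $\rho$, the threshold is exactly $R_{k-1}(\rho)/4$.*

*Proof.* See Appendix D.3. □

### 5.3 General Driving Processes

Call $K_Z$ *eventually hyperbounded* if $K_Z^m$ is bounded from $L_q(\pi_Z)$ to $L_2(\pi_Z)$ for some $m\ge1$ and $q\in[1,2)$.

**Theorem 5** (Dichotomy). *Let the driving process be fixed. The thresholds exist and satisfy*
$$\alpha_k=\frac14\limsup_{\delta\to0}\frac{\log\delta}{\log\tau_{k-1}(\delta)}\in[2^{-k-1},\,1/4].$$

*(a) If $K_Z$ is eventually hyperbounded, then $\alpha_k\to0$ geometrically.*

*(b) Otherwise, $\alpha_k=1/4$ for every $k$.*

*(c) Suppose $\pi_Z$ is atomless and, from every value, $z$ stays unchanged with probability at least $\lambda_0>0$. For each $\alpha\in(0,1/4)$, the entry model has a first stage with $\varepsilon_n\le n^{-\alpha}$ and a constant $C'$ such that $\hat\theta^{k_n}$ is not $\sqrt n$-consistent whenever $k_n\le\log_2\log n-C'$.*

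*Proof.* See Appendix D.4. □

Part (c) shows that Corollary 1(a) is sharp up to the additive constant. Case (b) includes every process with a continuously distributed permanent characteristic. For sets $E$ defined by that characteristic, $K_Z^m\mathbf 1_E=\mathbf 1_E$, and $\|\mathbf 1_E\|_2/\|\mathbf 1_E\|_q$ is unbounded.

## 6 Conclusion

Under Assumptions 1–4, with known transitions and exact evaluation, policy iterations can replace the fourth-root requirement on the first stage. The number needed is governed by a branching copy of the state process. For Gaussian states, the worst-case trade-off depends on persistence and not on dimension. A stopping rule based on successive CCPs gives efficiency without knowledge of either.

**Extensions.** Three questions remain open here.

*(i) Estimated transitions.* A nonparametric transition estimate adds an error at every iteration, including the last. Our expansion does not cover it.

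*(ii) Patient agents.* The exponents do not depend on $\beta$, but our constants deteriorate as $\beta\to1$.

*(iii) Dynamic games.* The proof uses the nonnegativity of a single agent's regret. Games would need a different argument.

## A Appendix: Deterministic Bounds

### A.1 One Iteration

Write $Q_{\theta,P}(\cdot,a)=u_a(\cdot;\theta)+\beta F_aV_{\theta,P}$, and let $D_P=V^*-V_{\theta_0,P}$ be the regret of $P$. The functions $V_{\theta,P}$, $Q_{\theta,P}$, $\ell_{\theta,P}$ and their first three $\theta$-derivatives are bounded by $C$. Since $P^*\ge p_{\min}$,
$$F_ag\le Kg/p_{\min}\qquad\text{for }g\ge0.\tag{5}$$

Put $\bar\beta=(1+\beta)/2$ and
$$Mg=\frac12\pi g+\frac{1-\bar\beta}2\sum_{t\ge0}\bar\beta^tK^tg .$$
Then $M$ is a Markov operator that commutes with $K$ and preserves $\pi$. For $g\ge0$, we have $(I-\beta K)^{-1}g\le CMg$ and $\pi g\le2MKg$.

Let $\mathrm{KL}$ denote the Kullback–Leibler divergence, computed state by state. The definition of $\Lambda_\theta$ gives, for all $P$ and bounded $V$,
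$$\mathcal B_\theta V=c_{\theta,P}+\beta T_PV+\mathrm{KL}(P\,\|\,\Lambda_\theta[V]).$$
Taking $V=V^*$, then $P=P^*$, and then $V=V_{\theta,P}$ with each of the policies $P$ and $P'$, we obtain
$$D_P=\mathrm{KL}(P\|P^*)+\beta T_PD_P,\tag{6}$$
$$V^*-\mathcal B_{\theta_0}V\le\beta K(V^*-V),\tag{7}$$
$$\mathcal B_\theta V_{\theta,P}-V_{\theta,P}=\mathrm{KL}(P\|\Psi_\theta P),\tag{8}$$
$$V_{\theta,P'}-V_{\theta,P}=(I-\beta T_{P'})^{-1}\{\mathrm{KL}(P\|\Psi_\theta P)-\mathrm{KL}(P'\|\Psi_\theta P)\}.\tag{9}$$
These are logit forms of the performance-difference identity [Kakade and Langford, 2002]. On probability vectors bounded below by $p_{\min}$, the divergence has a bounded Hessian in its first argument and is minimized at its second. The term in braces in (9) is therefore at most
$$C|P'-P|\,\big(|\Psi_\theta P-P|+|P'-P|\big)\tag{10}$$
in absolute value.

**Lemma A.1.** *For $P\in\mathcal P$, $\theta\in\Theta$ and $L\ge1$, the following hold at every state.*

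*(a) $2e_P^2\le D_P\le CM(e_P^2)$.*

*(b) $|\Psi^L_\theta(P)-P^*|\le C\{MK^L(e_P^2)+|\theta-\theta_0|\}$.*

*(c) $|(I-\beta T_P)^{-1}g-(I-\beta K)^{-1}g|\le C\|g\|_\infty Me_P$ for bounded $g$.*

*(d) For $j=0,1,2$, both $|\partial_\theta^j(Q_{\theta,P}-Q_{\theta,P^*})|$ and $|\partial_\theta^j(\ell_{\theta,P}-\ell_{\theta,P^*})|$ are at most $CMKe_P$.*

*Proof.* (a) Pinsker's inequality and the $\chi^2$ bound give $2e_P^2\le\mathrm{KL}(P\|P^*)\le4e_P^2/p_{\min}$. By (6), $D_P\ge2e_P^2$. By (5) and the arithmetic–geometric mean inequality,
$$\beta(T_P-K)D_P\le\frac{\beta e_P}{p_{\min}}KD_P\le\Big(\frac{1-\beta}2+Ce_P^2\Big)KD_P .$$
Since $KD_P\le2B$, (6) yields $D_P\le Ce_P^2+\bar\beta KD_P$. Iterating gives the upper bound.

(b) Monotonicity of $\mathcal B_{\theta_0}$ and (7) give
$$0\le V^*-\mathcal B_{\theta_0}^{L-1}V_{\theta_0,P}\le K^{L-1}D_P .$$
The softmax is Lipschitz, so (5) gives $|\Psi^L_{\theta_0}(P)-P^*|\le CK^LD_P$. Now apply (a) and the Lipschitz continuity of $\Psi^L_\theta$ in $\theta$, which is uniform in $L$ by contraction.

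(c) The difference equals $\beta(I-\beta K)^{-1}(T_P-K)(I-\beta T_P)^{-1}g$, and $|(T_P-K)f|\le2e_P\|f\|_\infty$.

(d) We have $|\partial_\theta^j(c_{\theta,P}-c_{\theta,P^*})|\le Ce_P$. With (c), this gives $|\partial^j_\theta(V_{\theta,P}-V_{\theta,P^*})|\le CMe_P$. Then (5) gives the bound for $Q$. The bound for $\ell$ follows from the chain rule, since the log-softmax has bounded derivatives. □

### A.2 Proof of Proposition 1

**Lemma A.2.** *Let $g_j,f_j\ge0$ be bounded, with $g_0\le f_0$ and $g_j\le f_j+C_1(MK^Lg_{j-1})^2$, where $C_1\ge1$. Then*
$$\pi g_m\le C_2^{2^m}\sum_{j=0}^m\mathcal T^L_{m-j}(f_j),$$
*where $C_2$ depends only on $C_1$.*

*Proof.* Let $\mathcal H_Lf=(K^Lf)^2$. Set $a_0=1$ and $a_{m+1}=C_1(m+1)a_m^2$. We claim that
$$g_m\le a_m\sum_{j=0}^mM^{m-j}\mathcal H_L^{m-j}f_j .$$
This holds for $m=0$. Because $M$ is Markov and commutes with $K$, Jensen's inequality gives
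$$(MK^LM^if)^2=(M^{i+1}K^Lf)^2\le M^{i+1}\mathcal H_Lf .$$
The square of a sum of $m+1$ terms is at most $m+1$ times the sum of their squares, so the claim passes from $m$ to $m+1$. Integrate it against $\pi$, and note that $2^{-m}\log a_m\le\sum_{i\ge1}2^{-i}\log(C_1i)<\infty$. □

To prove Proposition 1, take $g_j=e_{\tilde P^j}^2$. By Lemma A.1(b), Lemma A.2 applies with $f_0=\zeta_0^2$ and $f_j=C(\zeta_j^2+|\vartheta_j-\theta_0|^2)$. Induction on $i$ gives
$$\mathcal H_L^i\{C(f+g)\}\le(2C)^{2^i}(\mathcal H_L^if+\mathcal H_L^ig).$$
For a constant $t\ge0$, $\mathcal T^L_i(t)=t^{2^i}$. This proves (2). □

### A.3 The Population Sequence

**Lemma A.3.** *There is $\bar\varepsilon>0$ such that, if $P\in\mathcal P$ and $\|e_P\|_2\le\bar\varepsilon$, then $\mathcal L(\cdot,P)$ has a unique maximizer. It is interior and lies within $C\|e_P\|_2^2$ of $\theta_0$.*

*Proof.* The family $\Psi_\theta(P^*)$ is correctly specified, so $-\partial_\theta^2\mathcal L(\theta_0,P^*)=\mathcal I\succeq2\lambda I$. By Lemma A.1(d), $\mathcal L(\cdot,P)$ and its Hessian are uniformly within $C\|e_P\|_2$ of those of $\mathcal L(\cdot,P^*)$.

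For small $\bar\varepsilon$, there is therefore a fixed interior ball around $\theta_0$ on which $-\partial_\theta^2\mathcal L(\cdot,P)\succeq\lambda I$. By Assumption 3, this ball contains every maximizer. Finally,
$$\partial_\theta\mathcal L(\theta_0,P)=\pi\sum_a(P^*-\Psi_{\theta_0}P)(a|\cdot)\,\partial_\theta Q_{\theta_0,P}(\cdot,a),$$
which has norm at most $C\pi(e_P^2)$ by Lemma A.1(b). Strong concavity on the ball gives the result. □

**Lemma A.4.** *There is $\varepsilon_*>0$ such that, if $\varepsilon=\|e_0\|_2\le\varepsilon_*$, the population sequence is uniquely defined, (4) holds, and for all $k$,*
$$\|e_k\|_2\le C2^{-k}\varepsilon,\qquad\|e_k\|_\infty\le C\exp(-c2^k),\qquad\|e_k\|_2^2\le C^{2^k}\mathcal T_k(e_0^2).$$

*Proof.* As long as $\|e_{k-1}\|_2\le\bar\varepsilon$, Lemma A.3 gives $|b_k|\le C\pi(e_{k-1}^2)$. By Lemma A.1(b), for some $C_0\ge1$,
$$e_k\le C_0MK(e_{k-1}^2),\qquad\text{so}\qquad\|e_k\|_q\le C_0\|e_{k-1}\|_\infty\|e_{k-1}\|_q\quad(q=2,\infty).\tag{11}$$
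In particular, $\|e_k\|_2\le C_0^k\varepsilon$.

By (8) and (9), $V_{\theta_0,\Psi_{\theta_0}P}\ge\mathcal B_{\theta_0}V_{\theta_0,P}$. By (9) and (10), $V_{\theta_0,P}$ is Lipschitz in $P$ in the supremum norm. Together with (7), these give
$$\|D_{P^k}\|_\infty\le\beta\|D_{P^{k-1}}\|_\infty+C|b_k| .$$

Choose $k_0$ with $2B\beta^{k_0}\le1/(4C_0^2)$. Then choose $\varepsilon_*$ so small that $C_0^{k_0}\varepsilon_*\le\bar\varepsilon$ and $C\sum_{k\le k_0}|b_k|\le1/(4C_0^2)$. Lemma A.1(a) gives $C_0\|e_{k_0}\|_\infty\le1/2$.

For $k>k_0$, (11) now gives $C_0\|e_k\|_\infty\le2^{-2^{k-k_0}}$ and $\|e_k\|_2\le\|e_{k-1}\|_2/2$. The sequence is therefore defined for all $k$, and the first two bounds hold. The third follows from (11) and Lemma A.2, with $g_j=e_j^2$, $f_0=e_0^2$ and $f_j=0$ for $j\ge1$. Since $|b_k|\le C\|e_{k-1}\|_2^2$, (4) follows. □

## B Proofs of Theorem 1 and Corollary 1

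### B.1 Proof of Theorem 1

Lemma A.4 gives (4). To prove (3), condition on $\hat P^0$. The bounds below depend on the first stage only through $\varepsilon_n$, so we may treat it as nonrandom with $\varepsilon_n\to0$.

Write $\gamma_k$ for any nonrandom nonnegative functions with $\sum_k\|\gamma_k\|_2\le C\varepsilon_n$. They may change from line to line. By Lemma A.4, examples are $e_k$ and $|b_k|$, their shifts by one index, and their images under $K$ and $M$. Markov's inequality gives
$$\sup_k\mathbb P_n\gamma_k\le\sum_k\mathbb P_n\gamma_k=o_p(1).$$
Write $\omega_n$ for any $o_p(1)$ variable that does not depend on $k$.

Fix $\nu\ge1$ and put $r=\nu/\sqrt n$. Let $t_k=\hat\theta^k-\theta^k$, with $t_0=0$, and let $\Delta_k=\|\hat P^k-P^k\|_\infty$. We show that, for large $n$ and on an event of probability tending to one, for every $k\ge0$,
$$\max_{j\le k}|t_j|\le r\quad\Longrightarrow\quad|t_{k+1}-\mathcal I^{-1}\mathbb P_n\psi|\le\omega_n(r+|\mathbb P_n\psi|).\tag{12}$$
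Assume the left side of (12).

**Step 1: The sample policies.** Apply (9) and (10) with $\theta=\theta^j$, $P=P^{j-1}$ and $P'=\hat P^{j-1}$. The term in braces is bounded by $C\Delta_{j-1}(e_j+e_{j-1}+\Delta_{j-1})$. Taking suprema and using Lemma A.4 gives the first bound below. Using Lemma A.1(c) and (5) instead gives the second:
$$\|\Psi_{\theta^j}(\hat P^{j-1})-P^j\|_\infty\le C\Delta_{j-1}(2^{-j}+\Delta_{j-1}),\qquad|\Psi_{\theta^j}(\hat P^{j-1})-P^j|\le C\Delta_{j-1}(\gamma_j+\Delta_{j-1}).\tag{13}$$

Hence $\Delta_j\le Cr+C\Delta_{j-1}(2^{-j}+\Delta_{j-1})$ for $j\le k$, with $\Delta_0=0$. For the boundedly many $j$ with $C2^{-j}>1/4$, this gives $\Delta_j\le C'r$ for a constant $C'\ge2C$. The same bound persists for larger $j$ once $CC'r\le1/4$. Thus
$$\Delta_j\le C'r\qquad\text{for all }j\le k,\tag{14}$$
with $C'$ independent of $k$.

Let $\dot P=\partial_\theta\Psi_{\theta_0}(P^*)$. For $k\ge1$ and $\theta$ between $\theta^k$ and $\hat\theta^k$, Lemma A.1(d) and (14) give $|\partial_\theta\Psi_\theta(\hat P^{k-1})-\dot P|\le C(\gamma_k+r)$. Combining this with (13), we have, at every state,
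$$\hat P^k-P^k=\dot P\,t_k+O\{r(\gamma_k+r)\}.\tag{15}$$
This also holds trivially for $k=0$.

**Step 2: The derivative of $Q$.** In this step and the next, set $\theta=\theta^{k+1}$, $P=P^k$ and $P'=\hat P^k$. Subtracting the differentiated evaluation equations gives
$$\partial_\theta V_{\theta,P'}-\partial_\theta V_{\theta,P}=(I-\beta T_{P'})^{-1}\sum_a(P'-P)(a|\cdot)\,\partial_\theta Q_{\theta,P}(\cdot,a).$$
Insert (15). Replace $\partial_\theta Q_{\theta,P}$ by $\partial_\theta Q_{\theta_0,P^*}$ using Lemma A.1(d), and replace $T_{P'}$ by $K$ using Lemma A.1(c). Applying $\beta F_a$ and (5), we obtain
$$\partial_\theta Q_{\theta,P'}-\partial_\theta Q_{\theta,P}=W\,t_k+O\{r(\gamma_k+r)\}.\tag{16}$$
Here $W(x,a)$ is a bounded nonrandom matrix that does not depend on $k$.

**Step 3: The score.** Since $\Psi_\theta(P)=P^{k+1}$,
$$\begin{aligned}\partial_\theta\ell_{\theta,P'}-\partial_\theta\ell_{\theta,P}={}&\sum_a(P^{k+1}-\Psi_\theta P')\,\partial_\theta Q_{\theta,P'}+\sum_a(P^*-P^{k+1})(\partial_\theta Q_{\theta,P'}-\partial_\theta Q_{\theta,P})\\&+\sum_a(\mathbf 1\{A=a\}-P^*)(\partial_\theta Q_{\theta,P'}-\partial_\theta Q_{\theta,P}).\end{aligned}$$
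By (13), (14) and (16), the first two sums are $O\{r(\gamma_k+r)\}$. Up to an error of that order, the third equals
$$\Big[\sum_a\{\mathbf 1\{A=a\}-P^*(a|X)\}W(X,a)\Big]t_k .$$
The matrix in brackets is bounded, has mean zero, and does not depend on $k$. Its sample average is $O_p(n^{-1/2})$. Therefore $|\mathbb P_n(\partial_\theta\ell_{\theta,P'}-\partial_\theta\ell_{\theta,P})|\le\omega_nr$.

Next, $\partial_\theta\ell_{\theta^{k+1},P^k}-\psi$ is a nonrandom function with mean zero, bounded by $\gamma_k$. Hence
$$\mathbb E\sup_k|\mathbb P_n(\partial_\theta\ell_{\theta^{k+1},P^k}-\psi)|\le n^{-1/2}\sum_k\|\gamma_k\|_2=o(n^{-1/2}).$$
Together these give
$$|\mathbb P_n\partial_\theta\ell_{\theta^{k+1},\hat P^k}-\mathbb P_n\psi|\le\omega_nr.\tag{17}$$

**Step 4: The inner step.** For $j=0,2$, the family $\partial_\theta^j\ell_{\theta,P^*}$ is bounded and Lipschitz in $\theta$, so it obeys a uniform law of large numbers. With Lemma A.1(d) and (14),
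$$\sup_{\theta\in\Theta}|\mathbb P_n\partial_\theta^j\ell_{\theta,\hat P^k}-\partial_\theta^j\mathcal L(\theta,P^*)|\le\omega_n .$$
Assumption 3 then gives $|\hat\theta^{k+1}-\theta_0|\le\omega_n$, so $\hat\theta^{k+1}$ is interior. The sample Hessian between $\theta^{k+1}$ and $\hat\theta^{k+1}$ is within $\omega_n$ of $-\mathcal I$. Expanding the first-order condition around $\theta^{k+1}$ and using (17) proves (12).

**Step 5: Conclusion.** Suppose $|\mathcal I^{-1}\mathbb P_n\psi|\le r/2$ and $\omega_n$ is small. Then (12) gives $|t_{k+1}|\le r$, so by induction its conclusion holds for every $k$. By Chebyshev's inequality, this event has probability at least $1-C/\nu^2-o(1)$. Since $\nu$ is arbitrary, (3) follows. By (14), we also have $\sup_k\Delta_k=O_p(n^{-1/2})$. □

### B.2 Proof of Corollary 1

Part (a) follows from (3) and the second bound in (4).

For the rest, condition on $\hat P^0$. Let $f_k=|P^k-P^{k-1}|^2$ and $\hat f_k=|\hat P^k-\hat P^{k-1}|^2$. Since $\sup_k\Delta_k=O_p(n^{-1/2})$, uniformly in $k$,
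$$\mathbb P_n\hat f_k\le2\mathbb P_nf_k+O_p(1/n),\qquad\mathbb P_nf_k\le2\mathbb P_n\hat f_k+O_p(1/n).$$
By (11), $\pi f_k\le C\|e_{k-1}\|_2^2$. Lemma A.4 and Markov's inequality now give both upper bounds on $\hat k$.

It remains to prove that $\hat\theta^{\hat k}$ is efficient. By (7) and (8), $D_P\le\beta KD_P+\mathrm{KL}(P\|\Psi_{\theta_0}P)$. Integrating and using Lemma A.1(a) gives
$$\|e_P\|_2^2\le C\,\pi|P-\Psi_{\theta_0}P|^2 .$$
Hence $\|e_{k-1}\|_2^2\le C(\pi f_k+|b_k|^2)\le C\pi f_k+C\|e_{k-1}\|_2^4$. For small $\varepsilon_n$, the last term can be absorbed on the left. Thus $|b_k|\le C\pi f_k$ for all $k$.

Since $0\le f_k\le1$,
$$\mathbb E\sum_k(\mathbb P_nf_k-\pi f_k)^2\le n^{-1}\sum_k\pi f_k\le C\varepsilon_n^2/n .$$
It follows that $\pi f_{\hat k}\le2\mathbb P_n\hat f_{\hat k}+o_p(n^{-1/2})=o_p(n^{-1/2})$. So $b_{\hat k}=o_p(n^{-1/2})$, and (3) gives efficiency. □

## C Proof of Theorem 2

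Let $\sigma$ be the logistic function. For a function $f(z,w,s)$, put
$$\nabla f(z)=\frac12\sum_w\{f(z,w,1)-f(z,w,0)\}.$$
Then $F_af$ depends only on $z$, and $F_1f-F_0f=K_Z\nabla f$.

**Step 1: The true model.** The true log-odds are $y(z)+s$, where $y=\mu+\beta K_Z\nabla V^*$. The Bellman equation gives
$$\nabla V^*=\log(1+e^{y+1})-\log(1+e^y)\in[0,1].$$
Hence $-5\le y\le-2$.

Put $p_s=\sigma(y+s)$, and let $K_Z^*$ be the adjoint of $K_Z$ in $L_2(\pi_Z)$. The map $f\mapsto K_Z^*\{p_0+(p_1-p_0)f\}$ is a contraction on the $[0,1]$-valued elements of $L_\infty(\pi_Z)$. Take its fixed point as $\Pr(s=1\mid z)$, with $w$ independent of $(z,s)$. This defines an invariant law whose conditional probabilities given $z$ are bounded below.

**Step 2: A positivity property.** Call $P\in\mathcal P$ a *shift policy* if its log-odds are $y(z)+s+\eta(z,w)$ for some function $\eta$. For such a policy, $\nabla P(1|\cdot)\in[0,1]$. If $G=f+\beta T_PG$, then
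$$\nabla G=\nabla f+\beta\,\{\nabla P(1|\cdot)\}\,K_Z\nabla G .$$
The Neumann series shows that
$$\nabla f\ge0\quad\Longrightarrow\quad\nabla G\ge\nabla f.\tag{18}$$

Let $G_P=(I-\beta T_P)^{-1}\{wP(1|\cdot)\}$, so that $V_{\theta,P}=V^*-D_P+\theta G_P$. Put
$$g=\beta K_Z\nabla G_P,\qquad v=\beta K_Z\nabla D_P .$$
By (18), $0\le g\le C$. The policy $\Psi_\theta(P)$ is again a shift policy, with shift
$$\eta'(z,w)=\theta\{w+g(z)\}-v(z).\tag{19}$$
Taking $P=P^*$ gives $-\partial_\theta^2\mathcal L(\theta,P^*)\ge c\,\mathbb E(w+g)^2\ge c/2$ on $\Theta$. This verifies Assumption 3.

**Step 3: Errors cannot cancel.** Write $S(z)=\frac12\sum_w\eta(z,w)^2$, and define $S'$ from $\eta'$ in the same way. Suppose $\eta\le1$. We have
$$\mathrm{KL}(P\|P^*)(z,w,s)=\int_0^{\eta(z,w)}t\,\sigma'(y(z)+s+t)\,dt .$$
On the range of integration, $y+t$ is bounded and $y+1+t\le0$. Since $\sigma'$ is strictly increasing on $(-\infty,0]$, it follows that $\sigma'(y+1+t)-\sigma'(y+t)\ge c$. Thus $\nabla\mathrm{KL}(P\|P^*)\ge cS$. By (6) and (18),
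$$v\ge cK_ZS\ge0.\tag{20}$$

From (19), $v=g\,\eta'(\cdot,1)-(1+g)\,\eta'(\cdot,0)$, whatever the value of $\theta$. Therefore
$$S'\ge cv^2\ge c(K_ZS)^2.\tag{21}$$

**Step 4: Iteration.** The first stage has shift $\eta_0=-\sqrt h$, so $S_0=h$ and $e_0^2\le h$. For small $\delta_0$, Lemma A.4 applies and gives the upper bound in the theorem. It also gives $|b_k|\le C\delta_0$ for all $k$.

By (19), (20) and induction, $\eta_k\le C|b_k|\le1$ for all $k$. Iterating (21) then gives
$$S_k\ge c^{2^k-1}\mathcal H^kh .$$

Now let $g$ and $v$ correspond to $P^{k-1}$. The first-order condition for $\theta^k=b_k$ is
$$\mathbb E\big[\{\sigma(y+s+\eta_k)-\sigma(y+s)\}(w+g)\big]=0 .$$
By the mean value theorem, the term in braces equals $\bar\sigma\eta_k$, with $c\le\bar\sigma\le1/4$. Substituting (19),
$$b_k\,\mathbb E[\bar\sigma(w+g)^2]=\mathbb E[\bar\sigma(w+g)v]\ge c\,\mathbb E[wv]=\tfrac c2\,\pi_Zv .$$
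The expectation on the left is at most $C$. By (20), $\pi_Zv\ge c\,\pi_ZS_{k-1}$. After decreasing $c$, we obtain $b_k\ge c^{2^k}\mathcal T_{k-1}(h)$. □

## D Proofs for Section 5

### D.1 Proof of Corollary 2

(a) Let $h(z)$ be the maximum of $e_0^2$ over the finite component. Then $e_0^2\le h\le1$ and $\pi_Zh\le\varepsilon_n^2/\kappa_0$. On functions of $z$, the operator $K$ acts as $K_Z$. Hence
$$\mathcal T_{k-1}(e_0^2)\le\tau_{k-1}(\varepsilon_n^2/\kappa_0).$$
Replacing $h$ by $h/t$ shows that $\tau_m(t\delta)\le t^{2^m}\tau_m(\delta)$ for $t\ge1$. Theorem 1 now gives efficiency.

(b) Choose $h_n$ with $\pi_Zh_n\le\delta_n$ and $\mathcal T_{k-1}(h_n)\ge\tau_{k-1}(\delta_n)/2$. Apply Theorem 2 and (3). □

### D.2 Proof of Theorem 3

We use Theorem 1(i) of Chen, Dafnis and Paouris [2015] in the following form. Let $Z_1,\dots,Z_N$ be jointly Gaussian, each standard normal in $\mathbb R^d$, with joint covariance matrix at most $qI_{Nd}$. Then, for nonnegative measurable $f_i$,
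$$\mathbb E\prod_if_i(Z_i)\le\prod_i\{\mathbb Ef_i(Z_i)^q\}^{1/q}.$$

**Upper bound.** Let $Z_1,\dots,Z_{2^m}$ be the leaves in (1). Two leaves whose last common ancestor is $j$ generations back have cross-covariance $\Sigma_j=\Phi^j(\Phi^j)^\top\succeq0$. Each leaf has $2^{j-1}$ such relatives. Since $2v^\top\Sigma_jv'\le v^\top\Sigma_jv+v'^\top\Sigma_jv'$,
$$\mathrm{Var}\Big(\sum_iv_i^\top Z_i\Big)\le\sum_iv_i^\top\Big(I_d+\sum_{j=1}^m2^{j-1}\Sigma_j\Big)v_i\le2^mR_m\sum_i|v_i|^2 .$$
Take $q=2^mR_m\ge1$. For $0\le h\le1$,
$$\mathcal T_m(h)\le(\pi_Zh^q)^{2^m/q}\le(\pi_Zh)^{1/R_m}.$$
By Corollary 2(a), every $\alpha>R_{k-1}/4$ is sufficient.

**Lower bound.** Let $v$ be a unit leading eigenvector of the matrix defining $R_m$, and put $Y_i=v^\top Z_i$. Every row of the covariance matrix of $(Y_i)$ sums to $2^mR_m$. The average $\bar Y$ therefore has variance $R_m$ and is independent of the vector $(Y_i-\bar Y)_i$.

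Each $Y_i-\bar Y$ has variance at most one. By Chebyshev's inequality, $\max_i|Y_i-\bar Y|\le2^m$ with probability at least $1/2$; for $m=0$ this is trivial.

Take $h=\mathbf 1\{v^\top z>t\}$ with $t=\sqrt{4\alpha\log n}$. Then $\pi_Zh\le n^{-2\alpha}$, and
$$\mathcal T_m(h)\ge\tfrac12\Pr(\bar Y>t+2^m)=n^{-2\alpha/R_m+o(1)}.$$
With $m=k-1$ and $\alpha<R_m/4$, Corollary 2(b) shows that the rate fails. Both bounds depend on $(d,\Phi)$ only through $R_m$.

**The limit.** We have
$$\max\{1,\,2^{m-1}\|\Phi^m\|^2\}\le2^mR_m\le1+\sum_{j=1}^m2^{j-1}\|\Phi^j\|^2 .$$
Since $\|\Phi^j\|^{1/j}\to\rho$, it follows that $R_m^{1/m}\to\max\{1/2,\rho^2\}$. □

### D.3 Proof of Theorem 4

Let $m=k-1$ and $R=R_m(\rho)$.

(a) For one module, consider the vector of values of $\phi$ at the $2^m$ leaves. It is bounded and centered. Its covariance matrix $\Gamma$ has entry $\rho^{2j}$ for leaves whose last common ancestor is $j$ generations back. This is the leaf covariance of the scalar Gaussian case, so $\Gamma\succeq(1-\rho^2)I$. Its rows sum to $2^mR$, so $\mathbf 1^\top\Gamma^{-1}\mathbf 1=1/R$.

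We use the moderate deviation principle [Dembo and Zeitouni, 1998, Theorem 3.7.1]. Let $U_d$ be a sum of $d$ i.i.d. bounded centered vectors with invertible covariance $\Gamma$. If $t\to\infty$ and $t^2/d\to0$, then $U_d/(t\sqrt d)$ satisfies a large deviation principle with speed $t^2$ and rate function $\frac12x^\top\Gamma^{-1}x$.

Choose $\alpha'\in(\alpha,R/4)$, put $t=\sqrt{4\alpha'\log n}$, and take
$$h(z)=\mathbf 1\Big\{\sum_{i\le d_n}\phi(z^i)>t\sqrt{d_n}\Big\}.$$
The scalar principle gives $\pi_Zh=n^{-2\alpha'+o(1)}$, which is at most $n^{-2\alpha}$ for large $n$. The lower bound for the open set $\{x:\min_ix_i>1\}$ gives $\mathcal T_m(h)\ge n^{-2\alpha'/R+o(1)}$. Since $2\alpha'/R<1/2$, Corollary 2(b) applies.

(b) For products of symmetric two-state chains, Bonami's inequality states that $\|K_Zf\|_q\le\|f\|_{1+\rho^2(q-1)}$ for $q\ge1$, in every dimension. Hence
$$\|\mathcal Hf\|_q=\|K_Zf\|_{2q}^2\le\|f\|_{1+\rho^2(2q-1)}^2 .$$
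The recursion $q_0=1$, $q_{j+1}=1+\rho^2(2q_j-1)$ has solution $q_j=2^jR_j(\rho)$. Therefore, for $0\le h\le1$,
$$\mathcal T_m(h)\le\|h\|_{q_m}^{2^m}\le(\pi_Zh)^{1/R}.$$
Corollary 2(a) and part (a) complete the proof. □

### D.4 Proof of Theorem 5

Put $r_m=\limsup_{\delta\to0}\log\delta/\log\tau_m(\delta)$. Since $\delta^{2^m}\le\tau_m(\delta)\le\delta$, we have $2^{-m}\le r_m\le1$.

**The threshold.** Let $m=k-1$. If $4\alpha>r>r_m$, then $\tau_m(\delta)\le\delta^{1/r}$ for small $\delta$, and Corollary 2(a) shows that $\alpha$ is sufficient.

If $4\alpha<r<r_m$, then $\tau_m(\delta_j)\ge\delta_j^{1/r}$ along a sequence $\delta_j\to0$. Along $n_j=\lfloor\delta_j^{-1/(2\alpha)}\rfloor$, we then have $\sqrt{n_j}\,\tau_m(n_j^{-2\alpha})\to\infty$, so $\alpha$ fails. Thus $\alpha_k=r_{k-1}/4$.

**Two inequalities.** The identity $\mathcal T_{m+l}(h)=\mathcal T_l(\mathcal H^mh)$ gives $\tau_{m+l}\le\tau_l\circ\tau_m$. Hence
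$$r_{m+l}\le r_mr_l.\tag{22}$$
For $0\le h\le1$ and $m\ge1$,
$$(K_Z^mh)^{2^m}\le\mathcal H^mh\le(K_Z^mh)^2.\tag{23}$$
The left inequality follows from Jensen's inequality by induction. The right one follows from $\mathcal H^{m-1}h\le K_Z^{m-1}h$.

(a) Suppose $K_Z^m:L_q\to L_2$ is bounded. By (23), $\tau_m(\delta)=O(\delta^{2/q})$, so $r_m\le q/2<1$. Geometric decay follows from (22).

(b) Suppose $r_m<1$ for some $m\ge1$. Then $\tau_m(\delta)\le C'\delta^{1+\eta}$ on $(0,1]$, for some $C'$ and $\eta\in(0,1)$. Let $E$ be a set of measure $\delta$, and put $g=K_Z^m\mathbf 1_E$.

We have $\pi_Zg=\delta$ and, by (23), $\pi_Zg^{2^m}\le C'\delta^{1+\eta}$. Put $\eta'=\eta/2^m$ and split according to whether $g\le t=\delta^{\eta'}$:
$$\pi_Zg^2\le t\delta+t^{2-2^m}C'\delta^{1+\eta}\le(1+C')\delta^{1+\eta'}.$$

Choose $q\in(2/(1+\eta'),2)$, and let $\|f\|_q\le1$. Write $|f|=\int_0^\infty\mathbf 1\{|f|>t\}\,dt$. The inequalities of Minkowski and Markov give
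$$\|K_Z^mf\|_2\le1+(1+C')^{1/2}\int_1^\infty t^{-q(1+\eta')/2}\,dt<\infty .$$
Thus $K_Z$ is eventually hyperbounded. Taking the contrapositive proves (b).

(c) Take $h=\mathbf 1_E$ with $\pi_Z(E)=n^{-2\alpha}$. Since $K_Zh\ge\lambda_0h$, we have $\mathcal T_{k-1}(h)\ge\lambda_0^{2^k}n^{-2\alpha}$. Theorem 2 gives $b_k\ge(c\lambda_0)^{2^k}n^{-2\alpha}$, where we may take $c<1$. For $k\le\log_2\log n-C'$,
$$\sqrt n\,b_k\ge n^{1/2-2\alpha-2^{-C'}\log\{1/(c\lambda_0)\}}.$$
The right side diverges when $C'$ is large. Since (3) is uniform in $k$, $\hat\theta^{k_n}$ is not $\sqrt n$-consistent. □
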